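# Step-Size Thresholds for Fixed-Time Stable Proximal Dynamical Systems Without Monotonicity

Claude

*Autonomous unpublished manuscript*

*Abstract*—**The modified proximal dynamical system is known to solve strongly pseudomonotone variational inequality problems in a fixed time when its step-size $\lambda$ is at most of order $\mu/L^2$, where $\mu$ is the modulus and $L$ is the Lipschitz constant. This paper asks how much of that restriction is necessary. Under the strong Minty condition, on which the existing proofs rely, the critical step-size is shown to be $\big((27/4)^{1/4}+o(1)\big)\sqrt{\mu/L^3}$ as $\mu/L\to0$. Every mixed variational inequality problem in the class is solved in a fixed time below this value, and periodic orbits appear in $\mathbb{R}^5$ just above it. It is then shown that the restriction cannot be removed under strong pseudomonotonicity either. For every $\lambda,L>0$, a strongly pseudomonotone, $L$-Lipschitz problem on a polytope is constructed for which more than 99% of the feasible initial conditions never approach the solution. The critical step-size for this smaller class is located between the orders $\mu^{1/2}L^{-3/2}$ and $\mu^{1/3}L^{-4/3}$.**

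*Index Terms*—**Mixed variational inequality problem; Proximal dynamical system; Fixed-time stability; Pseudomonotonicity; Step-size**

## I. Introduction

Projected and proximal dynamical systems solve variational inequality problems (VIPs) and mixed variational inequality problems (MVIPs) by steering the state towards the output of one forward-backward step of size $\lambda$. In [1], Garg, Baranwal, Gupta and Benosman rescale such a system by powers of its residual and obtain convergence in a fixed time. Their theorem assumes a $\mu$-strongly monotone, $L$-Lipschitz operator and $\lambda<2\mu/L^2$. In [1, Remark 4], the result is extended to VIPs that are only strongly pseudomonotone, with the same range of $\lambda$.

Restrictions of this order run through the literature. Exponential stability of the unscaled system for small $\lambda$ is proved in [2] under strong monotonicity and in [3] under strong pseudomonotonicity. The recent fixed-time results of [4] for pseudomonotone MVIPs assume $\lambda<2\mu/L^2$. The widest range available under strong pseudomonotonicity appears to be $\lambda<4\mu/L^2$ (see [5, Proposition 2.1 and Theorem 3.2]). Other results on pseudomonotone problems require further hypotheses, such as a symmetric Jacobian [6]. There is reason to suspect that the restriction merely reflects the use of the Euclidean distance as a Lyapunov function. For smooth, strongly monotone VIPs, the regularized gap function of [7] decreases along feasible trajectories for every $\lambda$, and these trajectories converge (see also [8]). No restriction is needed for proximal gradient dynamics either [9]. Whether the same is true under pseudomonotonicity does not seem to have been examined.

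This paper makes three contributions:

(i) Fixed-time stability is proved for all $\lambda<(27/4)^{1/4}\sqrt{\mu/L^3}$, which enlarges the known range by a factor of order $\sqrt{L/\mu}$. The result covers MVIPs, arbitrary initial conditions and all exponents in the gain. Apart from Lipschitz continuity, it needs only the strong Minty condition, which is weaker than strong pseudomonotonicity.

(ii) Under the strong Minty condition, both the order $\sqrt{\mu/L^3}$ and the constant $(27/4)^{1/4}$ are shown to be optimal.

(iii) Under strong pseudomonotonicity, it is shown that no step-size chosen from $L$ alone, however small, guarantees convergence. The failure occurs on the product of a square and a simplex, for most initial conditions, and it persists under forward-Euler discretization.

Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean, and $t_+:=\max\{t,0\}$. The projection onto a closed convex set $\mathcal C$ is denoted by $\mathsf P_{\mathcal C}$.

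## II. Problem Description

Let $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ be proper, lower semi-continuous and convex, and let $F:\mathbb R^n\to\mathbb R^n$. The associated MVIP asks for $x^*\in\operatorname{dom}g$ with

$$\langle F(x^*),x-x^*\rangle+g(x)-g(x^*)\ge0\quad\text{for all }x\in\mathbb R^n.\tag{1}$$

It is a VIP when $g$ is the indicator function of a closed convex set $\mathcal C$. An operator specified only on $\mathcal C$ is extended as $F\circ\mathsf P_{\mathcal C}$, which preserves its Lipschitz constant.

For a step-size $\lambda>0$, put

$$y(x):=\operatorname{prox}_{\lambda g}(x-\lambda F(x)),$$

where $\operatorname{prox}_{\lambda g}(z)$ is the minimizer of $\lambda g+\frac12\|\cdot-z\|^2$. The fixed points of $y$ are the solutions of (1) [1, Lemma 3]. The *nominal* system, whose time is denoted by $s$, is

$$x'=y(x)-x.\tag{2}$$

The *modified* system of [1], whose time is denoted by $t$, is

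$$\dot x=\rho(x)\,(y(x)-x).\tag{3}$$

Here $\rho(x):=0$ if $y(x)=x$, and otherwise

$$\rho(x):=\kappa_1\|x-y(x)\|^{\alpha_1-1}+\kappa_2\|x-y(x)\|^{\alpha_2-1}.$$

The parameters $\kappa_1,\kappa_2>0$, $\alpha_1\in(0,1)$ and $\alpha_2>1$ are arbitrary and remain fixed.

**Problem 1.** *When strong monotonicity is relaxed as in [1, Remark 4], how far can $\lambda$ be increased before (3) ceases to solve (1) in a fixed time? In particular, can $\lambda$ be chosen without knowing the modulus?*

## III. Preliminaries

**Definition 1** ([10]). *An equilibrium point $x^*$ of (3) is **fixed-time stable** if it is Lyapunov stable and there is $T<\infty$ such that every solution equals $x^*$ for all $t\ge T$.*

**Definition 2.** *The operator $F$ is **strongly pseudomonotone** on $\mathcal C$ with modulus $\mu>0$ if, for all $x,z\in\mathcal C$,*
$$\langle F(x),z-x\rangle\ge0\implies\langle F(z),z-x\rangle\ge\mu\|z-x\|^2.$$

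As in [1], [3], [5], this property is required on the feasible set only. The stability analysis uses the following weaker hypothesis.

**Assumption 1.** *The operator $F$ is Lipschitz continuous with constant $L$, and some $x^*\in\operatorname{dom}g$ satisfies the **strong Minty condition***

$$\langle F(x),x-x^*\rangle+g(x)-g(x^*)\ge\mu\|x-x^*\|^2\quad\text{for all }x\in\mathbb R^n.\tag{4}$$

**Remark 1.** *The point $x^*$ in (4) solves (1): apply (4) at $x^*+\tau(x-x^*)$, use the convexity of $g$, divide by $\tau$ and let $\tau\downarrow0$. It is the only solution, since the left-hand side of (4) is non-positive at any solution. A Lipschitz continuous, strongly pseudomonotone VIP has a solution [11, Theorem 2.1], and hence satisfies Assumption 1. So do the strongly monotone MVIPs of [1] and the solvable strongly pseudomonotone MVIPs of [4].*

**Definition 3.** *The critical step-size $\Lambda_{\mathrm M}(\mu,L)$ is the supremum of all $\bar\lambda$ with the following property: for every $\lambda\in(0,\bar\lambda)$, every $n$ and every MVIP in $\mathbb R^n$ satisfying Assumption 1, $x^*$ is fixed-time stable for (3). The critical step-size $\Lambda_{\mathrm P}(\mu,L)$ is defined in the same way for VIPs whose operator is $L$-Lipschitz and strongly pseudomonotone on $\mathcal C$ with modulus $\mu$.*

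By Remark 1, $\Lambda_{\mathrm M}\le\Lambda_{\mathrm P}$. The next two lemmas are standard (see [1, Appendix A] and [5, Proposition 2.1]).

**Lemma 1.** *Under Assumption 1, let $x(s)$, $s\ge0$, solve (2) with $x(0)\ne x^*$, and set $t(s):=\int_0^s d\tau/\rho(x(\tau))$. Then $x(s(t))$ is the unique solution of (3) from $x(0)$ on $[0,t(\infty))$. If $x(s)$ stays in a compact set not containing $x^*$, then $t(\infty)=\infty$.*

*Proof:* The vector field in (2) is globally Lipschitz, so $x(s)$ exists for all $s$ and never equals $x^*$. Away from $x^*$, the function $\rho$ is positive and locally Lipschitz. The claims follow from the chain rule and local uniqueness. ■

In Lemma 2 and Section IV, the following normalization is used. Translate $x^*$ to the origin, replace $F$ by $\lambda(F-F(0))$, and replace $g$ by $\lambda(g-g(0)+\langle F(0),\cdot\rangle)$. The map $y$ is unchanged and now equals $\operatorname{prox}_g(x-F(x))$. With

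$$\ell:=\lambda L,\qquad m:=\lambda\mu,$$

the new operator is $\ell$-Lipschitz, and

$$F(0)=0,\qquad g\ge g(0)=0,\qquad\langle F(x),x\rangle+g(x)\ge m\|x\|^2.\tag{5}$$

**Lemma 2.** *Let $B:=1+(1+\ell)/m$. Then $\|x\|/B\le\|y(x)-x\|\le(2+\ell)\|x\|$ for all $x$.*

*Proof:* The upper bound holds because $y$ is $(1+\ell)$-Lipschitz and $y(0)=0$. Write $y=y(x)$. Since $x-y-F(x)\in\partial g(y)$, one has $g(y)\le\langle x-y-F(x),y\rangle$. By (5),

$$m\|y\|^2\le\langle F(y)-F(x)+x-y,y\rangle\le(1+\ell)\|x-y\|\,\|y\|.$$

The triangle inequality gives the lower bound. ■

## IV. Fixed-Time Stability for Larger Step-Sizes

The analysis adds to the squared distance a convex combination of two functions: the regularized gap function of [7], and the left-hand side of (4). Since $g$ may be infinite along a trajectory, $g(x)$ is replaced in both functions by a filtered version of $g(y(x))$. This device is in the spirit of the multipliers of [12].

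**Lemma 3.** *Suppose that $a\in(0,1]$ and $b>0$ satisfy*

$$\frac{\ell^2}{4b}+b(1-a)^2\le a,\qquad ab(1-a)\le\frac12,\qquad\bar m:=m-a^2b>0.\tag{6}$$

*Let $K:=2(1+\ell)^2+6(\ell+m)$. Then the solution of (2) from any $x_0\in\mathbb R^n$ satisfies*

$$\sup_{s\ge0}\|x(s)\|\le2K\|x_0\|,\qquad\int_0^\infty\|x(s)\|^2ds\le\frac{2K^2}{\bar m}\|x_0\|^2.\tag{7}$$

*Proof:* Along the solution, write

$$y=y(x),\quad f=F(x),\quad v=x'=y-x,\quad p=-v-f\in\partial g(y).$$

The function $f$ is locally Lipschitz in $s$, and $\|f'\|\le\ell\|v\|$ almost everywhere. The Moreau envelope $\hat g(z):=\min_w\{g(w)+\frac12\|z-w\|^2\}$ is non-negative. Its gradient is the non-expansive map $z\mapsto z-\operatorname{prox}_g(z)$ [13, Chapter 12], which vanishes at the origin. Hence $\nabla\hat g(x-f)=p$ and $\|p\|\le(1+\ell)\|x\|$. Define

$$E:=\hat g(x-f)-\tfrac12\|f\|^2=g(y)+\tfrac12\|v\|^2+\langle f,v\rangle.$$

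In particular, $g(y)$ is continuous in $s$. For almost every $s$,

$$\begin{aligned}
E'&=\langle p,v\rangle+\langle f',v\rangle,\\
\langle f,x\rangle'&=\langle f',x\rangle-\|v\|^2-\langle p,v\rangle,\\
\tfrac12(\|x\|^2)'&=-\langle f,x\rangle-\langle p,y\rangle+\langle p,v\rangle\le-\langle f,x\rangle-g(y)+\langle p,v\rangle.
\end{aligned}\tag{8}$$

The last step uses $p\in\partial g(y)$ and $g(0)=0$.

Let $\gamma$ solve $\gamma'=g(y)-\gamma$ with $\gamma(0)=0$, and set

$$V:=\left(\tfrac12+ab(1-a)\right)\|x\|^2+(1-a)(\gamma-E)+a\left(\gamma+\langle f,x\rangle\right).$$

When (8) is substituted into $V'$, the terms $\langle p,v\rangle$ and $g(y)$ cancel, leaving

$$V'\le-\left(\gamma+\langle f,x\rangle\right)+2ab(1-a)\langle x,v\rangle+\langle f',ax-(1-a)v\rangle-a\|v\|^2.$$

By Young's inequality,

$$\langle f',ax-(1-a)v\rangle\le\frac{\ell^2}{4b}\|v\|^2+b\|ax-(1-a)v\|^2.$$

Expanding the square and using the first condition in (6) gives

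$$V'\le-\left(\gamma+\langle f,x\rangle\right)+a^2b\|x\|^2.\tag{9}$$

It remains to bound $\gamma$ from below. Fix $S>0$, let $R:=\max_{[0,S]}\|x\|\ge\|x_0\|$, and let $s\in[0,S]$. By (2),

$$\xi:=x(s)-e^{-s}x_0=\int_0^se^{\tau-s}y(x(\tau))\,d\tau.$$

Jensen's inequality, with the remaining mass $e^{-s}$ placed at the origin, gives $g(\xi)\le\gamma$. The function $Q(z):=\langle F(z),z\rangle-m\|z\|^2$ satisfies

$$|Q(x)-Q(\xi)|\le(\ell+m)\|x-\xi\|(\|x\|+\|\xi\|),$$

and $\|\xi\|\le2R$. Applying (5) at $\xi$ therefore yields

$$\gamma+\langle f,x\rangle\ge m\|x\|^2-3(\ell+m)e^{-s}\|x_0\|R.\tag{10}$$

Moreover, $\gamma\ge g(\xi)\ge g(y)+\langle p,\xi-y\rangle$, so

$$\gamma-E\ge\tfrac12\|v\|^2-e^{-s}\langle p,x_0\rangle\ge-(1+\ell)\|x_0\|R.\tag{11}$$

Finally, $-E\le\frac12\|f\|^2$ and the second condition in (6) give $V(0)\le(1+\ell)^2\|x_0\|^2$.

Now insert (10) into (9), integrate, and bound $V(s)$ from below by (10) and (11). The result is

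$$\tfrac12\|x(s)\|^2+\bar m\int_0^s\|x\|^2d\tau\le K\|x_0\|R,\qquad s\in[0,S].$$

Maximizing over $s$ gives $R\le2K\|x_0\|$. Since $S$ is arbitrary, (7) follows. ■

The first main result combines Lemma 3 with a change of time. Related passages from exponential to fixed-time stability appear in [1], [14].

**Theorem 1.** *Let Assumption 1 hold, and suppose that*

$$0<\lambda<\max\left\{\frac{4\mu}{L^2},\ \left(\frac{27}4\right)^{1/4}\sqrt{\frac\mu{L^3}}\right\}.\tag{12}$$

*Then $x^*$ is globally exponentially stable for (2). Furthermore, (3) has a unique forward solution from every initial condition in $\mathbb R^n$, and $x^*$ is fixed-time stable for (3). The bound on the settling time depends only on $\lambda\mu$, $\lambda L$ and $\kappa_1,\kappa_2,\alpha_1,\alpha_2$.*

*Proof:* Condition (12) says that $m>\min\{\ell^2/4,\ 2\ell^3/(3\sqrt3)\}$. If $m>\ell^2/4$, then (6) holds with $a=1$ and $b=\ell^2/4$. Otherwise $2\ell^3/(3\sqrt3)<m\le\ell^2/4$, so that $\ell<3\sqrt3/8$. In this case take

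$$a=\frac{2\ell}{\sqrt3}<\frac34,\qquad b=\frac\ell{2\sqrt3}<\frac3{16}.$$

Then $\ell^2/(4b)+b=a$ and $a^2b=2\ell^3/(3\sqrt3)$, so (6) holds again.

The estimates (7) can be applied from any starting time. Hence

$$s\|x(s)\|^2\le4K^2\int_0^s\|x\|^2d\tau\le\frac{8K^4}{\bar m}\|x_0\|^2.\tag{13}$$

Thus $\|x\|$ is at least halved over every interval of length $32K^4/\bar m$. Together with (7), this proves exponential stability.

Let $x_0\neq0$ and $v=x'$. By (7) and Lemma 2,

$$\int_s^\infty\|v\|^2d\tau\le\Gamma\|v(s)\|^2,\qquad\Gamma:=\frac{2K^2B^2(2+\ell)^2}{\bar m}.$$

For $j\in\mathbb Z$, let $I_j:=\{s\ge0:2^j<\|v(s)\|\le2^{j+1}\}$. If $I_j$ is non-empty, the last inequality at $s=\inf I_j$ shows that $I_j$ has measure at most $4\Gamma$. On $I_j$, one has $1/\rho\le2^{(j+1)(1-\alpha_1)}/\kappa_1$ and $1/\rho\le2^{-j(\alpha_2-1)}/\kappa_2$. Using the first bound for $j<0$ and the second for $j\ge0$ gives

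$$t(\infty)\le4\Gamma\left(\frac1{\kappa_1(1-2^{\alpha_1-1})}+\frac1{\kappa_2(1-2^{1-\alpha_2})}\right).$$

By Lemma 1, the solution of (3) reaches the origin at time $t(\infty)$, and it can be continued by zero.

No solution of (3) leaves the origin. Indeed, if $x(t_0)=0$ and $x\ne0$ on $(t_0,t_1]$, then Lemma 1 and (7) give $\|x(t_1)\|\le2K\|x(t)\|$ for all $t\in(t_0,t_1)$. This is impossible as $t\downarrow t_0$. Forward uniqueness follows, and (7) gives Lyapunov stability. ■

**Remark 2.** *The second term in (12) is the larger one once $L/\mu\ge7$. The larger range also improves the guaranteed speed of (2). For $L/\mu\ge16$ and $\lambda=\sqrt{\mu/L^3}$, (13) gives a halving time of $O((L/\mu)^{3/2})$. For any $\lambda\le4\mu/L^2$, the example $F(x)=\mu x$, $g=0$ has a halving time of at least $\frac{\log2}4(L/\mu)^2$.*

## V. Sharpness of the Step-Size Bound

The second main result shows that the constant in (12) cannot be improved, even for VIPs on compact sets.

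**Theorem 2.** *For every $c\in\big(0,2/(3\sqrt3)\big)$ there is $\ell_0>0$ with the following property. If*

$$\lambda\mu\le c\,\min\{\ell_0,\lambda L\}^3,$$

*then there is a VIP on a compact convex subset of $\mathbb R^5$ that satisfies Assumption 1 and for which (2) and (3) have a non-constant periodic solution. Consequently,*

$$\lim_{\mu/L\to0}\ \frac{\Lambda_{\mathrm M}(\mu,L)}{\sqrt{\mu/L^3}}=\left(\frac{27}4\right)^{1/4}.\tag{14}$$

*Proof:* It suffices to treat $\lambda=1$, since the operator can then be divided by $\lambda$. Identify $\mathbb R^5$ with $\mathbb R\times\mathbb C\times\mathbb C$, and denote the two complex coordinates of $x$ by $u$ and $w$. Fix an integer $N\ge8$, and put

$$\delta:=N^{-7/4},\qquad\zeta(\theta):=(\delta,\ e^{i\theta},\ \delta e^{iN\theta}),\qquad\mathcal C:=\operatorname{conv}\left(\{0\}\cup\zeta(\mathbb R)\right).$$

For $\omega\in(0,1/N]$, define

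$$\nu:=\frac\omega{\sqrt2},\qquad d:=\frac{\delta^2N^2\omega}{1+N^2\omega^2},\qquad\beta:=\omega(1+\nu+d\omega)+d,\qquad m_0:=\frac{\nu\omega^2}{1+N^2\omega^2}.$$

Note that $d\le\omega N^{-3/2}$. On $\mathcal C$, let

$$\psi(w):=\left(m_0-\frac\nu{N^2}\left(1-\frac{|w|^2}{\delta^2}\right)\right)_+,\qquad F(x):=\left(\frac\nu\delta,\ (\psi(w)-\nu-i\beta)u,\ 0\right).$$

*(i) Lipschitz constant.* On $\mathcal C$, one has $|u|\le1$, $|w|\le\delta$ and $0\le\psi\le\nu\omega^2\le\nu$. The function $\psi$ has Lipschitz constant at most $2\nu/(\delta N^2)$. Hence $F$ has Lipschitz constant at most

$$\ell_\omega:=\sqrt{\nu^2+\beta^2}+2\nu N^{-1/4}.$$

*(ii) Strong Minty condition.* Every $x\in\mathcal C$ has the form $\tau(\delta,Z_1,\delta Z_N)$, where $\tau\in[0,1]$ and $Z_k=\int e^{ik\theta}dP(\theta)$ for a probability measure $P$. Put

$$D:=\tau-|u|^2=\tau(1-\tau)+\tau^2(1-|Z_1|^2)\ge0.$$

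Then $\langle F(x),x\rangle=\nu D+\psi|u|^2$. Since

$$1-|Z_k|^2=\iint\big(1-\cos k(\theta-\tilde\theta)\big)\,dP(\theta)\,dP(\tilde\theta)$$

and $1-\cos N\theta\le N^2(1-\cos\theta)$, one has $1-|Z_N|^2\le N^2(1-|Z_1|^2)$. It follows that

$$\tau^2\left(1-\frac{|w|^2}{\delta^2}\right)=\tau^2(1-\tau^2)+\tau^4(1-|Z_N|^2)\le N^2D.$$

By the definition of $\psi$, and because $\tau^2\le|u|^2+D$,

$$m_0\tau^2\le\nu D+\psi\tau^2\le\nu D+\psi|u|^2+\nu\omega^2D\le(1+\omega^2)\langle F(x),x\rangle.$$

As $\|x\|^2\le(1+2\delta^2)\tau^2$, condition (4) holds with $x^*=0$ and modulus

$$m_\omega:=\frac{m_0}{(1+\omega^2)(1+2\delta^2)}.$$

*(iii) Periodic solution.* Consider the curve

$$x(s):=\int_0^\infty e^{-\tau}\zeta(\omega(s-\tau))\,d\tau=\left(\delta,\ \frac{e^{i\omega s}}{1+i\omega},\ \frac{\delta e^{iN\omega s}}{1+iN\omega}\right)\in\mathcal C.$$

It satisfies $x+x'=\zeta(\omega s)$, and $\psi$ vanishes along it. It therefore solves (2) provided that $p:=-x'-F(x)$ is an outward normal to $\mathcal C$ at $\zeta(\omega s)$. The rotations $(u,w)\mapsto(e^{i\phi}u,e^{iN\phi}w)$ preserve $\mathcal C$ and commute with $F$, so only $s=0$ needs to be checked. There,

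$$p=\left(-\frac\nu\delta,\ \ \nu+d\omega+id,\ \ -\frac{d\omega+id/N}\delta\right),$$

and hence

$$\langle p,\zeta(\theta)\rangle=-(\nu+d\omega)(1-\cos\theta)+d\omega(1-\cos N\theta)+d\left(\sin\theta-\frac{\sin N\theta}N\right).$$

For $z=e^{i\theta}$, the identity $z^N-1-N(z-1)=(z-1)\sum_{k=0}^{N-1}(z^k-1)$ and the bound $|z^k-1|\le k|z-1|$ give

$$|\sin N\theta-N\sin\theta|\le N^2(1-\cos\theta).$$

Therefore

$$\langle p,\zeta(\theta)\rangle\le-(\nu-d\omega N^2-dN)(1-\cos\theta)\le0,$$

because $d\omega N^2+dN\le2\omega N^{-1/2}\le\nu$. Thus $\langle p,\cdot\rangle\le0$ on $\mathcal C$, with equality at $\zeta(0)$, as required. By Lemma 1, the same closed curve is a periodic orbit of (3).

*(iv) Choice of parameters.* For fixed $N$,

$$\lim_{\omega\downarrow0}\frac{m_\omega}{\ell_\omega^3}=\frac1{\sqrt2\,(1+2\delta^2)}\left(\sqrt{\tfrac12+(1+N^{-3/2})^2}+\sqrt2\,N^{-1/4}\right)^{-3}.$$

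This tends to $2/(3\sqrt3)$ as $N\to\infty$. Fix $N$ for which it exceeds $c$. The function $\omega\mapsto\ell_\omega$ is positive and continuous, and it tends to zero with $\omega$. Hence there is $\ell_0>0$ such that each $\ell\in(0,\ell_0]$ equals some $\ell_\omega$ with $m_\omega\ge c\ell^3$. Taking $\ell=\min\{\ell_0,\lambda L\}$ proves the first claim.

For $\lambda=c^{-1/2}\sqrt{\mu/L^3}$, one has $\lambda\mu=c(\lambda L)^3$, and $\lambda L\le\ell_0$ when $\mu/L$ is small. The upper limit in (14) is therefore at most $c^{-1/2}$. Letting $c\uparrow2/(3\sqrt3)$ and using Theorem 1 proves (14). ■

## VI. A Strongly Pseudomonotone Counterexample

Condition (4) compares each point with the solution only, whereas pseudomonotonicity constrains all pairs of points. Theorem 2 thus leaves open the possibility that $\Lambda_{\mathrm P}$ is infinite, or at least of order $1/L$. The third main result excludes both.

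**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. If*

$$\lambda\mu\le c_0\min\{1,\lambda L\}^4,$$

*then there are a polytope $\mathcal C\subset\mathbb R^{40}$ and an $L$-Lipschitz operator $F$, strongly pseudomonotone on $\mathcal C$ with modulus $\mu$, such that the solutions of (2) and (3) stay at distance greater than $4$ from $x^*$ for more than 99% of the initial conditions in $\mathcal C$, measured by relative volume. Consequently, for $\mu/L\le c_0$,*

$$\left(\frac{27}4\right)^{1/4}\left(\frac\mu L\right)^{1/2}\le L\,\Lambda_{\mathrm P}(\mu,L)\le c_0^{-1/3}\left(\frac\mu L\right)^{1/3}.\tag{15}$$

The construction uses a small number $\eta>0$ and an integer $N\ge\eta^{-2}$. In this section and in the Appendix, the constants implied by $O(\cdot)$ are independent of both $\eta$ and $N$.

Let $\Delta\subset\mathbb R^{38}$ be the probability simplex, with coordinates indexed by $j=(\sigma_j,k_j)\in\{-1,1\}\times\{1,\dots,19\}$. Set

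$$\mathcal C:=[-50,50]^2\times N^{-2}\Delta.$$

Write $x=(u,w)$ and $u=re_r$, where $e_r=(\cos\theta,\sin\theta)$. Let $e_\theta=(-\sin\theta,\cos\theta)$ and $e_1=(1,0)$. Define

$$\Phi(r):=\int_0^r\min\{(\tau-1)_+,1\}\,d\tau,\qquad\phi(\tau):=\big(1-\operatorname{dist}(\tau,19\mathbb Z)\big)_+,$$

$$\chi_j(\theta):=8(-\sigma_j\cos\theta)_+\ \phi\!\left(\frac{19N\theta}{2\pi}-k_j\right),\qquad H_j(u):=\sigma_ju_1+\Phi(r)\chi_j(\theta).$$

The function $\Phi$ is convex and non-decreasing. It vanishes on $[0,1]$ and equals $r-3/2$ for $r\ge2$. The functions $\chi_j$ are non-negative, $2\pi$-periodic and $O(N)$-Lipschitz. At most two of them are non-zero at any angle, and

$$\sum_j\chi_j(\theta)=8|\cos\theta|.\tag{16}$$

Define $G=(G_u,G_w)$ on $\mathcal C$ by

$$\begin{aligned}
G_u&:=-re_\theta+\frac\eta{N^3}u+\frac1N\sum_jw_j\big(\sigma_je_1+\Phi'(r)\chi_j(\theta)e_r\big),\\
G_w&:=w-\frac1NH(u).
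\end{aligned}\tag{17}$$

The VIP is solved by $x^*=(0,\bar w)$, where $\bar w$ is the barycenter of $N^{-2}\Delta$. Indeed, $G_u(x^*)=0$, and $G_w(x^*)=\bar w$ is orthogonal to the simplex.

The idea is that $u$ rotates, while $w$ moves towards the vertex with the largest $H_j$. The short pulses $\chi_j$ draw $w$ onto the nineteen vertices whose linear coupling pushes $u$ outwards. The inward force created by the pulses is weaker, because little of the mass of $w$ sits on the vertices being pulsed at a given instant. Monotonicity is violated only through the dependence of $\chi_j$ on $\theta$. Pseudomonotonicity tolerates this, since $e_\theta$ is almost parallel to $G$.

**Proposition 1.** *There are absolute constants $K_1,c_1>0$ such that, for all sufficiently small $\eta$ and all $N\ge\eta^{-2}$, the operator $G$ is $K_1$-Lipschitz and strongly pseudomonotone on $\mathcal C$ with modulus $c_1\eta N^{-3}$.*

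The proof is deferred to Appendix A. From now on, let

$$\varepsilon:=\frac1{\eta N}\le\eta,\qquad F:=\frac\varepsilon\lambda\,G.\tag{18}$$

The set $\mathcal C$ is forward invariant for (2), since $x(s)$ is an average of $x(0)$ and values of $y$.

**Lemma 4.** *Let $\eta$ be sufficiently small and $N\ge\eta^{-2}$. If a solution of (2) in $\mathcal C$ satisfies $4\le r\le5$ on $[s_0,s_1]$, then*

$$r(s_1)-r(s_0)\ge\frac\varepsilon{40N^3}(s_1-s_0)-\frac1{10}.$$

*Proof:* Put $q:=N^2w\in\Delta$. For $r\le5$, the point $u-\varepsilon G_u$ lies inside the square, so $u'=-\varepsilon G_u$. On $[s_0,s_1]$, the system therefore reads

$$\theta'=\varepsilon\big(1+O(N^{-3})\big),\qquad r'=\frac\varepsilon{N^3}(A-\eta r),\qquad q'=\hat q-q,\tag{19}$$

where

$$A:=\sum_jq_j\big(-\sigma_j\cos\theta-\chi_j(\theta)\big),\qquad\hat q:=\mathsf P_\Delta\big((1-\varepsilon)q+H(u)/\eta\big).$$

Each coefficient of $q_j$ in $A$ lies in $[-7|\cos\theta|,|\cos\theta|]$.

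*(i) Support of $\hat q$.* By (16), some index has $\chi_j\ge4|\cos\theta|$. For this index,

$$H_j\ge(3r-6)|\cos\theta|\ge(r+2)|\cos\theta|.$$

An index with $\chi_j=0$ has $H_j\le r|\cos\theta|$. The projection of a vector $z$ onto $\Delta$ has coordinates $(z_j-\vartheta)_+$ for a common $\vartheta\ge\max_kz_k-1$. Hence $\hat q_j=0$ whenever $H_j\le\max_kH_k-2\eta$, and so

$$|\cos\theta|\ge\eta\ \text{ and }\ \chi_j(\theta)=0\implies\hat q_j=0.\tag{20}$$

*(ii) Lower bound for $A$.* Let $s\in[s_0+5,s_1]$, and suppose first that $|\cos\theta(s)|\ge7\eta$. By (19), $\theta$ varies by at most $6\eta$ on $[s-5,s]$. On that interval, $\cos\theta$ thus has constant sign and $|\cos\theta|\ge\eta$. Write

$$q(s)=e^{-5}q(s-5)+\tilde q,\qquad\tilde q:=\int_0^5e^{-\tau}\hat q(s-\tau)\,d\tau.$$

The vector $\tilde q$ has total mass $1-e^{-5}$. By (20), it is supported on the indices with $\sigma_j\cos\theta(s)<0$.

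The factor $\phi$ in $\chi_j$ has period $2\pi/N$ in $\theta$, and it is positive on a fraction $2/19$ of each period. By (19), each period is traversed in time $O(\eta)$, during which $\theta'$ and the weight $e^{-\tau}$ vary by factors $1+O(\eta)$. Incomplete periods contribute $O(\eta)$ to the integral. Since $\hat q_j\le1$, (20) gives

$$\tilde q_j\le\frac2{19}+O(\eta)\quad\text{for every }j.$$

Using (16),

$$A\ge|\cos\theta|\left(1-e^{-5}-\frac{16}{19}-O(\eta)-7e^{-5}\right)\ge\frac{|\cos\theta|}{10}-O(\eta),\tag{21}$$

because $1-8e^{-5}-16/19>1/10$. If instead $|\cos\theta(s)|<7\eta$, then $A=O(\eta)$, and the final bound in (21) holds trivially.

*(iii) Integration.* Let $\Theta:=\theta(s_1)-\theta(s_0)$, so that $\Theta\ge\varepsilon(s_1-s_0)/2$. Integrate the equation for $r$ in (19), using $|A|\le7$ during the first five units of time and (21) afterwards. This gives

$$N^3\big(r(s_1)-r(s_0)\big)\ge\int_{\theta(s_0)}^{\theta(s_1)}\left(\frac{|\cos\theta|}{10}-O(\eta)\right)d\theta-O(1)\ge\frac\Theta{20}-O(1).$$

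The last step holds for small $\eta$, because the mean of $|\cos\theta|/10$ is $1/(5\pi)>1/20$. Dividing by $N^3\ge\eta^{-6}$ proves the lemma. ■

*Proof of Theorem 3:* Fix $\eta$ small enough for Proposition 1 and Lemma 4, and choose

$$N:=\left\lceil\max\left\{\eta^{-2},\ \frac{K_1}{\eta\lambda L}\right\}\right\rceil.$$

Then $N\le K_2/\min\{1,\lambda L\}$ for an absolute constant $K_2$. The operator $F$ in (18) is $L$-Lipschitz, and it is strongly pseudomonotone on $\mathcal C$ with modulus $c_1/(\lambda N^4)$. With $c_0:=c_1/K_2^4$, this modulus is at least $\mu$.

Consider a solution of (2) that starts in $\mathcal C$ with $r\ge5$. It can enter the annulus $4\le r\le5$ only through $r=5$, and Lemma 4 then keeps it in $r\ge4.9$. By Lemma 1, the same holds for (3). These initial conditions occupy a fraction $1-25\pi/10^4>0.99$ of $\mathcal C$, and $\|x-x^*\|\ge r$.

The lower bound in (15) is Theorem 1. For the upper bound, take $\lambda=(\mu/(c_0L^4))^{1/3}$, for which $\lambda L\le1$ and $\lambda\mu=c_0(\lambda L)^4$. ■

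The failure is inherited by the explicit scheme studied in [1, Section V].

**Corollary 1.** *For the VIP of Theorem 3, there is $h^*>0$ such that, for every time-step $h\in(0,h^*]$ and every $x_0\in\mathcal C$ with $r\ge5$, the iterates*
$$x_{k+1}=x_k+h\rho(x_k)(y(x_k)-x_k)$$
*satisfy $\|x_k-x^*\|>4$ for all $k$.*

*Proof:* On the compact set $\mathcal C\cap\{r\ge4\}$, the vector field in (3) is Lipschitz and $\rho$ is bounded away from zero. By Lemmas 1 and 4, there is $T<\infty$ such that every solution of (3) starting in $\mathcal C\cap\{r\ge4.5\}$ has $r\ge4.4$ for all $t\geq 0$, and $r\ge4.9$ for $t\ge T$.

Take $h$ small enough that $h\rho\le1$ on $\mathcal C\cap\{r\ge4\}$, so that a step from this set stays in $\mathcal C$. After decreasing $h$ further, the standard error bound for Euler's method keeps the first $\lceil T/h\rceil$ iterates within $0.1$ of the exact solution, uniformly over $\mathcal C\cap\{r\ge4.5\}$. These iterates have $r\ge4.3$, and the last one has $r\ge4.8$. The argument can therefore be repeated indefinitely. ■

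## VII. Conclusions

Once monotonicity is relaxed, a restriction on the step-size of the modified proximal dynamical system is necessary, but it is much milder than the customary one. Under the strong Minty condition, the critical step-size is asymptotic to $(27/4)^{1/4}\sqrt{\mu/L^3}$. Under strong pseudomonotonicity, the same range is safe, and the critical step-size still tends to zero polynomially with the modulus. It therefore cannot be chosen from the Lipschitz constant alone. The exact exponent for this smaller class is not determined here: (15) places it between $1/3$ and $1/2$. It also remains open whether Theorem 3 holds for operators that are strongly pseudomonotone on all of $\mathbb R^n$.

## References

[1] K. Garg, M. Baranwal, R. Gupta, and M. Benosman, "Fixed-time stable proximal dynamical system for solving MVIPs," *IEEE Transactions on Automatic Control*, DOI 10.1109/TAC.2022.3214795; arXiv:1908.03517.

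[2] E. Cavazzuti, M. Pappalardo, and M. Passacantando, "Nash equilibria, variational inequalities, and dynamical systems," *Journal of Optimization Theory and Applications*, vol. 114, no. 3, pp. 491–506, 2002.

[3] N. T. T. Ha, J.-J. Strodiot, and P. T. Vuong, "On the global exponential stability of a projected dynamical system for strongly pseudomonotone variational inequalities," *Optimization Letters*, vol. 12, no. 7, pp. 1625–1638, 2018.

[4] V. K. Khan, V. K. Varshney, and M. K. Ahmad, "Fixed-time convergence of time-varying neurodynamic systems for mixed variational inequalities," arXiv:2605.00002, 2026.

[5] N. Meher, A. A. Panda, and S. Pani, "Continuous-time dynamics for strongly pseudomonotone variational inequalities and monotone inclusions with stochastic perturbations," arXiv:2612.07633, 2026.

[6] X. Hu and J. Wang, "Solving pseudomonotone variational inequalities and pseudoconvex optimization problems using the projection neural network," *IEEE Transactions on Neural Networks*, vol. 17, no. 6, pp. 1487–1499, 2006.

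[7] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.

[8] X.-B. Liang, "On the analysis of a recurrent neural network for solving nonlinear monotone variational inequality problems," *IEEE Transactions on Neural Networks*, vol. 13, no. 2, 2002.

[9] A. Gokhale, A. Davydov, and F. Bullo, "Proximal gradient dynamics: Monotonicity, exponential convergence, and applications," arXiv:2409.10664, 2024.

[10] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Transactions on Automatic Control*, vol. 57, no. 8, pp. 2106–2110, 2012.

[11] D. S. Kim, P. T. Vuong, and P. D. Khanh, "Qualitative properties of strongly pseudomonotone variational inequalities," *Optimization Letters*, vol. 10, no. 8, pp. 1669–1679, 2016.

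[12] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM Journal on Control*, vol. 6, no. 1, pp. 89–108, 1968.

[13] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, 2017.

[14] K. Garg, "Equivalence of finite- and fixed-time stability to asymptotic stability," arXiv:2603.22802, 2026.

[15] S. Karamardian, S. Schaible, and J.-P. Crouzeix, "Characterizations of generalized monotone maps," *Journal of Optimization Theory and Applications*, vol. 76, no. 3, pp. 399–413, 1993.

## Appendix A
## Proof of Proposition 1

*Proof:* The terms of (17) that contain $\chi_j$ vanish for $r\le1$ and carry the factor $1/N$. Since $\chi_j$ is bounded and $O(N)$-Lipschitz, $G$ is $O(1)$-Lipschitz on $\mathcal C$.

Strong pseudomonotonicity is verified through a quantitative form of the first-order criterion in [15], which tests the derivative of an operator only in directions orthogonal to its value. Consider a segment $x+\tau v$, $0\le\tau\le\tau_1$, in $\mathcal C$, where $v=(v_u,v_w)$ is a unit vector. The function

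$$\varphi(\tau):=\langle G(x+\tau v),v\rangle$$

is Lipschitz. In this proof, primes denote derivatives with respect to $\tau$. Put

$$v_\theta:=\langle v_u,e_\theta\rangle,\qquad W:=N^{-2}\|v_u\|+\|v_w\|\le2.$$

The terms of (17) without $\chi_j$ form a linear operator. The rotation $-re_\theta$ and the coupling through $\sigma_j$ are skew-symmetric. This linear operator therefore contributes exactly $\eta N^{-3}\|v_u\|^2+\|v_w\|^2$ to $\varphi'$.

The contribution $\varphi_1$ of the remaining terms vanishes on the interval where $r\le1$. Where $r>1$,

$$\varphi_1=\frac1N\sum_j\chi_j\,(w_j\Psi'-\Psi w_j'),\qquad\Psi(\tau):=\Phi(r(\tau)).$$

The function $\Psi$ is convex with a Lipschitz derivative, and each $w_j$ is affine in $\tau$. Hence, almost everywhere on $\{r>1\}$,

$$\varphi_1'=\frac1N\sum_j\Big(\chi_j'\,(w_j\Psi'-\Psi w_j')+\chi_jw_j\Psi''\Big).$$

The terms $\chi_jw_j\Psi''$ are non-negative. Moreover,

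$$|\chi_j'|\le O(N)|v_\theta|,\qquad\sum_jw_j=N^{-2},\qquad|\Psi'|\le\|v_u\|,\qquad\Psi=O(1).$$

It follows that

$$\varphi_1'\ge-O(1)\,|v_\theta|\,W.$$

On the other hand, (17) gives $\varphi=-rv_\theta+O(W/N)$. Where $r>1$, this implies $|v_\theta|\le|\varphi|+O(W/N)$. Combining these estimates, there is an absolute constant $K_3>0$ such that, almost everywhere on the segment,

$$\varphi'\ge\left(\frac\eta{N^3}-\frac{K_3}{N^5}\right)\|v_u\|^2+\left(1-\frac{K_3}N\right)\|v_w\|^2-K_3|\varphi|\ge\frac\eta{2N^3}-K_3|\varphi|.\tag{22}$$

The last step holds for small $\eta$, since $N\ge\eta^{-2}$.

Suppose now that $\varphi(0)\ge0$. By (22), $\varphi'>0$ almost everywhere on the set where $|\varphi|$ is sufficiently small, so $\varphi$ cannot become negative. Integrating (22) then gives

$$\varphi(\tau_1)\ge\frac\eta{2N^3}\cdot\frac{1-e^{-K_3\tau_1}}{K_3}\ge\frac\eta{2N^3}\cdot\frac{\tau_1}{1+K_3\tau_1}.$$

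The diameter of $\mathcal C$ is less than $150$. For $z=x+\tau_1v$, therefore,

$$\langle G(z),z-x\rangle=\tau_1\varphi(\tau_1)\ge c_1\eta N^{-3}\|z-x\|^2,\qquad c_1:=\frac1{2(1+150K_3)}.$$

This is the required inequality. ■
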